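# One Output Suffices for Every Radial MMD Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the loss of an MMD GAN depends on the number $d$ of neurons in the top layer of its critic. For Lipschitz features and any radial kernel, we show that one neuron attains a universal fraction of the squared MMD attainable with any number of neurons. The fraction does not depend on $d$, the kernel, or the data. In fact, a single random scalar feature works for all radial kernels at once. For the energy distance, this replaces the factor of order $\sqrt d$ given by slicing with a constant, which cannot be taken to be one. We also show that the geometry of the top layer matters. With the $\ell_p$ distance kernel, the gain from width is bounded for each $p\in(1,2]$, but can grow linearly in $d$ for $p=1$.

## 1 Introduction

The critic of an MMD GAN maps real and generated samples into $\mathbb R^d$ and compares them there with the maximum mean discrepancy (Gretton et al., 2012; Li et al., 2017; Bińkowski et al., 2018). A Wasserstein critic has one output by definition. For an MMD critic, the number of outputs is a design choice.

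The evidence on this choice is mixed. Bińkowski et al. (2018, Section 5) saw no benefit from more than 16 outputs, with one exception: the distance kernel did better with 256, the width recommended for Cramér GANs by Bellemare et al. (2017). Arbel et al. (2018) obtained strong results with one output and a Gaussian kernel. They also observed that a rich enough scalar critic distinguishes any two distributions. Using other losses, Wang et al. (2019) and Dai et al. (2021) found additional outputs helpful.

The exception raises a question. *Is there a kernel, perhaps the distance kernel, for which a wide top layer defines an arbitrarily stronger loss than a single neuron does?*

There is reason to expect so. The distance kernel mixes Gaussian kernels of every bandwidth. A wide critic could display discrepancies of different sizes in different directions, whereas a scalar critic must fit them all on one line. Linear projections cannot do this without losing a factor of order $\sqrt d$.

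We show that the answer is nevertheless no, uniformly over all radial kernels (Section 3). The proof arranges the discrepancies into nested regions and builds a nonlinear scalar feature which records all of them together. Section 4 considers other norms on the top layer. Among the $\ell_p$ distance kernels, $1\le p\le2$, only the $\ell_1$ kernel can gain an unbounded factor from width.

## 2 Radial kernels and optimized losses

Throughout, $\mathbb P$ and $\mathbb Q$ are probability measures with finite first moments. We write $\mu=\mathbb P-\mathbb Q$, $\mu(f)=\int f\,d\mu$, and $h_\#\mu$ for the pushforward. The Wasserstein-1 distance is $\mathcal W$.

### 2.1 Radial kernels

For $\mu$ on $\mathbb R^d$, the squared Gaussian MMD at bandwidth $r$ is
$$M_r^2(\mu)=\iint e^{-\|x-y\|^2/2r^2}\,d\mu(x)\,d\mu(y).$$
A *radial kernel* $\kappa$ is specified by a number $c\ge0$ and a measure $\nu$ on $(0,\infty)$ with $\int\min(1,r^{-2})\,d\nu<\infty$. In every dimension it gives
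$$\mathrm{MMD}_\kappa^2(\mu)=c\,\Big\|\int x\,d\mu\Big\|^2+\int M_r^2(\mu)\,d\nu(r).\tag{1}$$
By Schoenberg (1938a), this covers every continuous function of $\|x-y\|$ that is conditionally positive definite in all dimensions. It includes the MMDs of the Gaussian, rational quadratic, linear and distance kernels used by Bińkowski et al., and their sums.

In particular, $c=0$ and $d\nu=dr/\sqrt{2\pi}$ give the energy distance (Székely & Rizzo, 2004; Sejdinovic et al., 2013),
$$\mathcal D(\mu)=-\frac12\iint\|x-y\|\,d\mu(x)\,d\mu(y).\tag{2}$$
On the line, $\mathcal D(\mu)=\int\mu((t,\infty))^2\,dt$.

### 2.2 Lipschitz features

For distributions on a separable metric space $\mathcal X$, define the loss with $d$ outputs as
$$\eta_d(\mathbb P,\mathbb Q)=\sup\big\{\mathrm{MMD}_\kappa^2(h_\#\mu)\ :\ h:\mathcal X\to\mathbb R^d\text{ is 1-Lipschitz}\big\}.$$
This is the optimized loss $\eta$ of Bińkowski et al., taken over the feature class that spectral normalization (Miyato et al., 2018) approximates. Clearly $\eta_1\le\eta_2\le\cdots$.

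For some kernels a reverse bound is easy. Take their sum of five rational quadratic kernels and a linear kernel. Its unit-norm functions are $\sqrt6$-Lipschitz, so $\eta_d\le6\mathcal W^2$. The linear term alone gives $\eta_1\ge\mathcal W^2$.

No such comparison is possible for the distance kernel. The measures $\delta_\varepsilon$ and $(1-\varepsilon)\delta_0+\varepsilon\delta_1$ are both at Wasserstein distance $\varepsilon$ from $\delta_0$, but their losses are $\varepsilon$ and $\varepsilon^2$.

### 2.3 Relation to slicing

The closest quantitative result we know is the slicing identity for the energy distance (Hertrich et al., 2024, Theorem 1). It says that $\mathcal D(\mu)$ is $c_d$ times its average over one-dimensional projections, where
$$c_d=\sqrt\pi\,\Gamma(\tfrac{d+1}2)/\Gamma(\tfrac d2)\sim\sqrt{\pi d/2}.$$
Hence $\eta_d\le c_d\,\eta_1$ for this kernel.

Choosing the best projection does not improve the order. If $\mathbb P=\delta_0$ and $\mathbb Q$ is uniform on the unit sphere, then $\mathcal D\ge1-1/\sqrt2$, while every projection has energy distance at most $d^{-1/2}$.

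For $\mathcal W$, one nonlinear slice is exact, namely a Kantorovich potential (see Díaz Martín et al., 2026). Our result is an analogue of this fact for the MMD.

## 3 The width of the top layer

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $d$ and all $\mathbb P,\mathbb Q$ on $\mathbb R^d$, there is a random 1-Lipschitz function $g:\mathbb R^d\to\mathbb R$ such that*
$$\mathrm{MMD}_\kappa^2(\mu)\le C\;\mathbb E_g\,\mathrm{MMD}_\kappa^2(g_\#\mu)\qquad\text{for every radial kernel }\kappa.$$
*Consequently, for every radial kernel, every $\mathcal X$, all $\mathbb P,\mathbb Q$ on $\mathcal X$, and every $d$,*
$$\eta_1(\mathbb P,\mathbb Q)\le\eta_d(\mathbb P,\mathbb Q)\le C\,\eta_1(\mathbb P,\mathbb Q).$$

The proof is in Appendix A. It follows that convergence rates measured in $\eta_d$ do not depend on the width, even if the width and the kernel vary with the sample size. Also, a minimizer of $\eta_1$ over any family of generators minimizes every $\eta_d$ to within the factor $C$.

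Some constant factor is necessary.

**Proposition 1.** *For the distance kernel, there are distributions on four points of the plane with $\eta_2>1.01\,\eta_1$.*

Bińkowski et al. penalize the gradient of the witness function rather than that of the features. For the distance kernel, the corresponding hard constraint is much easier to analyze, and width then has no effect at all.

**Proposition 2.** *Let $\mathcal X$ be compact and $d\ge1$. Consider continuous $h:\mathcal X\to\mathbb R^d$ whose witness $x\mapsto-\frac12\int\|h(x)-h(y)\|\,d\mu(y)$ is 1-Lipschitz. The supremum of $\mathcal D(h_\#\mu)$ over such $h$ equals $\mathcal W(\mathbb P,\mathbb Q)$.*

Both propositions are proved in Appendix B.

## 4 Other distance kernels

For $1\le p\le2$ the $\ell_p$ distance is of negative type (Schoenberg, 1938b). Using it in (2) therefore defines a squared MMD, which we call $\mathcal D_p$. Let $\eta_d^{(p)}$ be the supremum of $\mathcal D_p(h_\#\mu)$ over 1-Lipschitz $h:\mathcal X\to\ell_p^d$. For $d=1$, all of these equal the scalar energy loss $\eta_1$.

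**Theorem 2.**

1. *For $1<p\le2$ there is a constant $C_p$, depending only on $p$, such that $\eta_d^{(p)}\le C_p\,\eta_1$.*
2. *We always have $\eta_d^{(1)}\le d\,\eta_1$. For every $d$ there are $\mathbb P\neq\mathbb Q$ on a compact space with $\eta_d^{(1)}\ge\frac d9\,\eta_1$.*

By Theorem 1, in the example of part 2 the $\ell_1$ critic exceeds every Euclidean energy critic, of any width, by a factor of order $d$.

These results concern optimal critics. They do not say how easily a given architecture represents $g$, or whether training finds it. The constant from our proof is also far too large for numerical use, so a substantial bounded advantage at practical widths remains possible. Finding the best $C$ is an open problem.

## A Proof of the dimension-free bounds

We will write the witness function as an average of functions $\Psi\circ g$, where $g$ is scalar and 1-Lipschitz and $\Psi$ has controlled norm in the one-dimensional RKHS. There are three steps.

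1. Increments of the witness over a sparse family of pairs are square summable (A.3).
2. Any function with this property splits into pieces on nested sets, each piece being constant on the smaller sets (A.4).
3. A family of such pieces can be read off from one random scalar feature (A.5).

Several ingredients are classical. The choice of scales and the splitting by scale come from real interpolation (Brudnyi & Krugljak, 1991). The selection of pairs adapts Frostman's lemma and the capacitary strong-type inequality (see Adams & Hedberg, 1996). The splitting over nested sets is a form of Lipschitz truncation (Acerbi & Fusco, 1988).

The notation $\lesssim$ hides absolute constants.

### A.1 Scales and sparse families

Fix a finite-dimensional normed space $V\neq\{0\}$, a number $q\ge64$, and a nonzero finite measure $\nu$ with compact support in $(0,\infty)$. Let $\mathcal H_1$ be the RKHS on $\mathbb R$ of the kernel $\int e^{-(x-y)^2/2r^2}d\nu(r)$. For $\mu$ on $V$, set
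$$\sigma(\mu)^2=\sup_{g:V\to\mathbb R\ \text{1-Lipschitz}}\int M_r^2(g_\#\mu)\,d\nu(r).$$
Then $|\mu(\Psi\circ g)|\le\|\Psi\|_{\mathcal H_1}\,\sigma(\mu)$ for every such $g$.

**Scales.** Put
$$\omega(t)^2=\int\min(1,t^2/r^2)\,d\nu(r),\qquad s(t)=\omega(t)/t.$$
Both functions are continuous and positive on $(0,\infty)$. The function $\omega$ is bounded and nondecreasing, and $s$ is nonincreasing with limit zero.

Let $t_0=\min\operatorname{supp}\nu$. Given $t_i$, let $t_{i+1}$ be the least $t$ satisfying both $\omega(t)\ge q\,\omega(t_i)$ and $s(t)\le s(t_i)/q$, if there is one. The sequence ends at some $t_L$. The heights $H_i=\omega(t_i)$ and slopes $S_i=s(t_i)$ satisfy
$$H_{i+1}\ge qH_i,\qquad S_{i+1}\le S_i/q,\qquad t_{i+1}\ge q^2t_i.$$
Define the level $\operatorname{lev}t=\#\{i:t_i<t\}$. For $t\le T$, monotonicity gives
$$\max\Big\{\frac{\omega(t)}{\omega(T)},\frac{s(T)}{s(t)}\Big\}\le q^{1-(\operatorname{lev}T-\operatorname{lev}t)},\qquad\frac tT\le q^{2-2(\operatorname{lev}T-\operatorname{lev}t)}.\tag{3}$$

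**A weight.** Let $w(t)=4^{\operatorname{lev}t}$. By (3), $w(T)/T\le4w(t)/t$ for $t\le T$. Together with $t_{i+1}\ge q^2t_i$, this gives
$$w(q^2t)\le4w(t),\qquad w\Big(\sum_jr_j\Big)\le4\sum_jw(r_j).\tag{4}$$

**A modulus of continuity.** Let
$$\theta(t)=\sum_{i=0}^L2^i\min(H_i,S_it).$$
This function is concave and nondecreasing, with $\theta(0)=0$. It satisfies
$$\theta(t)\ge\frac{2^{\operatorname{lev}t}}{2q}\,\omega(t).\tag{5}$$
To see this, let $j=\operatorname{lev}t$. If $j=0$, then $\omega(t)=S_0t$. If $j=L+1$, then $\omega(t)<qH_L$, since the sequence ended. Otherwise, one of the two inequalities defining $t_j$ is an equality, so $\omega(t)\le qH_{j-1}$ or $\omega(t)\le qS_jt$. In each case a single term of $\theta$ gives (5).

For upper bounds, put $\alpha_i=\sum_{j<i}2^jH_j$ and $\beta_i=\sum_{j\ge i}2^jS_j$. For $0\le i\le L$,
$$\theta(t)\le\alpha_i+\beta_it,\qquad\alpha_{i+1}\le2\cdot2^iH_i,\qquad\beta_i\le2\cdot2^iS_i.\tag{6}$$
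Since also $\theta\le\alpha_{L+1}$, we obtain
$$\operatorname{lev}t\le i\quad\Longrightarrow\quad\theta(t)\le3\cdot2^IH_I,\quad\text{where }I=\min(i,L).\tag{7}$$

A *pair* is $e=(x_e,y_e)\in V^2$ with length $|e|=\|x_e-y_e\|>0$. Write $\Delta_ef=f(x_e)-f(y_e)$. All balls $B(z,r)$ are open.

**Definition 1.** A finite family $\mathcal E$ of pairs is *sparse* if, for all $z\in V$ and $r>0$,
$$\sum_{e\in\mathcal E:\ x_e\in B(z,r),\ |e|\le r}w(|e|)\le2w(r).$$

Taking $r$ large shows that a sparse family has at most $2\cdot4^{L+1}$ members.

**Definition 2.** An *admissible forest* is a finite rooted forest in which each node $v$ carries a set $U_v\subseteq V$, an index $i_v\in\{0,\dots,L\}$, a weight $a_v>0$, and a function $\varphi_v:V\to\mathbb R$. We require the following, where ancestors and descendants are always proper.

- **(F1)** The set of a node is contained in those of its ancestors. Incomparable nodes have disjoint sets.
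- **(F2)** $\varphi_v$ vanishes outside $U_v$ and is constant on the set of each descendant of $v$.
- **(F3)** $|\varphi_v|\le a_vH_{i_v}$ and $\operatorname{Lip}\varphi_v\le a_vS_{i_v}$.
- **(F4)** The ancestors $v'$ of $v$ have $i_{v'}\ge1$, and $100\sum_{v'}a_{v'}S_{i_{v'}-1}\le a_vS_{i_v}$.

The *sum* of the forest is $\sum_v\varphi_v$, and its *size* is $(\sum_va_v^2)^{1/2}$.

### A.2 Main results

Both dimension-free bounds follow from the next theorem. The lemmas used here are proved in the remaining subsections.

**Theorem 3.** *Let $f:V\to\mathbb R$ be bounded and Lipschitz. Suppose that*
$$\sum_{e\in\mathcal E}\frac{(\Delta_ef)^2}{\omega(|e|)^2}\le A^2\qquad\text{for every sparse family }\mathcal E.\tag{8}$$
*Then $|\mu(f)|\le2^{28}qA\,\sigma(\mu)$.*

*Proof.* We may assume that $f$ is nonconstant and $A=1$. By Lemma 4, up to an additive constant, $f$ is the total of the sums of admissible forests $\mathcal T_{b,n}$, for $b\in\{0,1\}$ and $n\ge0$. Their sizes are at most $2^{18-n}q$. Since $\mu$ annihilates constants, Lemma 6 gives
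$$|\mu(f)|\le2\sum_{n\ge0}200\cdot2^{18-n}q\,\sigma(\mu)\le2^{28}q\,\sigma(\mu).\qquad\square$$

*Proof of Theorem 1.* Assume $\mu\ne0$. Take $V=\mathbb R^d$ with the Euclidean norm, $q=64$, and $\nu$ as in A.1. The unit-norm witness $f$ for the kernel $\int e^{-\|x-y\|^2/2r^2}d\nu(r)$ is bounded and Lipschitz, and $\mu(f)^2=\int M_r^2(\mu)\,d\nu$. By Lemmas 1 and 2, it satisfies (8) with an absolute constant $A$. Theorem 3 then gives an absolute constant $C_0\ge1$ such that
$$\int M_r^2(\mu)\,d\nu(r)\le C_0\max_{g\in G}\int M_r^2(g_\#\mu)\,d\nu(r).\tag{9}$$
Here $G$ is the set of 1-Lipschitz functions with $g(0)=0$. It is compact and metrizable under locally uniform convergence. Each map $g\mapsto M_r^2(g_\#\mu)$ is continuous by dominated convergence.

Fix a finite set $F$ of bandwidths. For probability measures $\pi$ on $G$ and $\nu$ on $F$, consider
$$\int\big[C_0\,\mathbb E_{g\sim\pi}M_r^2(g_\#\mu)-M_r^2(\mu)\big]\,d\nu(r).$$
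This payoff is continuous and bilinear on a product of compact convex sets. By (9) and the minimax theorem, some $\pi$ makes the bracket nonnegative for every $r\in F$. The set of such $\pi$ is weakly closed. By compactness, one $\pi$ works for all $r>0$.

With probability $1/2$, draw $g$ from this $\pi$. Otherwise, let $g$ be the coordinate along $\int x\,d\mu$, or zero if that vector vanishes. By (1), the first claim holds with $C=2C_0$.

For the second claim, apply the first to $h_\#\mu$ and note that $g\circ h$ is 1-Lipschitz. $\square$

*Proof of Theorem 2, part 1.* As above, it suffices to show that $\mathcal D_p(\mu)\le C_p\sup_g\mathcal D(g_\#\mu)$ for $\mu$ on $V=\ell_p^d$. Assume $\mathcal D_p(\mu)>0$.

Let $f$ be the unit-norm witness for $\kappa(x,y)=\frac12(\|x\|+\|y\|-\|x-y\|)$, so that $\mu(f)^2=\mathcal D_p(\mu)$. Up to an additive constant, $f$ is a multiple of $\int(\|x-z\|-\|x\|)\,d\mu(z)$. It is therefore bounded and Lipschitz.

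Take $q=\max(64,8^{1/(p-1)})$, and let $\nu$ be Lebesgue measure on $[1/R,R]$, where $R\ge2$. Direct integration gives
$$\tfrac12\min(Rt^2,\,t,\,R)\le\omega(t)^2\le R.$$
Thus $q^{2L}\le H_L^2/H_0^2\le2R^2$, and a sparse family has $O(R^{1/3})$ members. A pair whose length lies outside $[1/R,R]$ contributes $O_f(1/R)$ to (8). For large $R$, all such pairs together contribute at most $1$.

Now take pairs $e,e'$ with lengths $\ell\le\ell'$ in $[1/R,R]$, and put $D=\max(\ell',\|x_e-x_{e'}\|)$. Their inner product $\Gamma(e,e')$, defined in A.3, is half the increment over $e$ of
$$z\mapsto\|z-y_{e'}\|-\|z-x_{e'}\|.$$
In particular, $|\Gamma(e,e')|\le\ell$.

For a better bound when $D>4\ell'$, we use the smoothness of the norm. Its gradient at $x\ne0$ has coordinates $\operatorname{sgn}(x_j)|x_j/\|x\||^{p-1}$. The scalar map $a\mapsto\operatorname{sgn}(a)|a|^{p-1}$ is $(p-1)$-Hölder with constant $2$. So, in the dual norm, the gradients at $x$ and $y$ differ by at most
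$$2\,\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|^{p-1}\le2\Big(\frac{2\|x-y\|}{\|x\|}\Big)^{p-1}.$$
When $D>4\ell'$, the segment $e$ stays at distance at least $D/2$ from both endpoints of $e'$, and we can integrate this bound along it. Thus in all cases $|\Gamma(e,e')|\lesssim\ell\,(\ell'/D)^{p-1}$.

Let $i,i',j$ be the levels of $\ell,\ell',D$. By (3) and the choice of $q$,
$$\frac{|\Gamma(e,e')|}{\omega(\ell)\omega(\ell')}\lesssim\Big(\frac\ell{\ell'}\Big)^{1/2}\Big(\frac{\ell'}D\Big)^{p-1}\le q^3\,8^{-(i'-i)}\,8^{-2(j-i')}.$$
This is condition (10) below, with $K\lesssim q^3$. Subfamilies of sparse families are sparse, so Lemma 1 bounds the contribution of these pairs.

Hence (8) holds with $A$ depending only on $p$. Theorem 3 finishes the proof, because $\sigma(\mu)^2\le\sqrt{2\pi}\sup_g\mathcal D(g_\#\mu)$. $\square$

### A.3 Increments are nearly orthogonal

For a positive definite kernel $\kappa$ on $V$, let
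$$\Gamma(e,e')=\big\langle\kappa(x_e,\cdot)-\kappa(y_e,\cdot),\ \kappa(x_{e'},\cdot)-\kappa(y_{e'},\cdot)\big\rangle.$$
Write $i=\operatorname{lev}|e|$, $i'=\operatorname{lev}|e'|$, and $j=\operatorname{lev}\max(|e|,|e'|,\|x_e-x_{e'}\|)$. The estimate we need is
$$|\Gamma(e,e')|\le K\,8^{-(j-i)-(j-i')}\,\omega(|e|)\,\omega(|e'|).\tag{10}$$

**Lemma 1.** *If (10) holds for all $e,e'$ in a sparse family $\mathcal E$, then every $f$ in the RKHS of $\kappa$ satisfies*
$$\sum_{e\in\mathcal E}\frac{(\Delta_ef)^2}{\omega(|e|)^2}\le19K\|f\|^2.$$

*Proof.* The left side is $\sum_e\langle f,u_e\rangle^2$, where $u_e=(\kappa(x_e,\cdot)-\kappa(y_e,\cdot))/\omega(|e|)$. It is at most $\|f\|^2$ times the operator norm of the Gram matrix of the $u_e$. That norm is at most the largest absolute row sum.

Fix $e$. The pairs $e'$ with given $i'$ and $j$ all satisfy $x_{e'}\in B(x_e,r)$ and $|e'|\le r$ for some $r$ of level at most $j+1$. By sparsity there are at most $8\cdot4^{j-i'}$ of them. The row sum is therefore at most
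$$8K\sum_{j\ge i}8^{-(j-i)}\sum_{i'\le j}2^{-(j-i')}\le19K.\qquad\square$$

**Lemma 2.** *Let $V$ be Euclidean, $q=64$, and $\kappa(x,y)=\int e^{-\|x-y\|^2/2r^2}d\nu(r)$. Then (10) holds for all pairs, with an absolute constant $K$.*

*Proof.* By symmetry, assume $\ell=|e|\le\ell'=|e'|$. Put $D=\|x_e-x_{e'}\|$.

Suppose first that $D>4\ell'$. The two segments are then at distance at least $D/2$. The Hessian of $z\mapsto e^{-\|z\|^2/2r^2}$ has operator norm at most
$$r^{-2}\big(1+\|z\|^2/r^2\big)e^{-\|z\|^2/2r^2}\lesssim\min(r^{-2},\|z\|^{-2}).$$
Integrating over both segments and over $\nu$ gives $|\Gamma(e,e')|\lesssim\ell\ell's(D)^2$. By (3),
$$\frac{|\Gamma(e,e')|}{\omega(\ell)\omega(\ell')}\lesssim\frac{s(D)}{s(\ell)}\cdot\frac{s(D)}{s(\ell')}\lesssim64^{-(j-i)-(j-i')}.$$

Suppose next that $D\le4\ell'$, so that $j\le i'+1$. The Cauchy–Schwarz inequality in each Gaussian RKHS gives
$$|\Gamma(e,e')|\le2\int\min(1,\ell/r)\min(1,\ell'/r)\,d\nu(r).$$
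Choose $T\in[\ell,\ell']$ of level $\lfloor(i+i')/2\rfloor$. By Cauchy–Schwarz in $L^2(\nu)$, the integral over $r\le T$ is at most $\omega(\ell)\omega(T)$, and the integral over $r>T$ is at most $\ell\,s(T)\,\omega(\ell')$. By (3) again,
$$\frac{|\Gamma(e,e')|}{\omega(\ell)\omega(\ell')}\le2\frac{\omega(T)}{\omega(\ell')}+2\frac{s(T)}{s(\ell)}\lesssim8^{-(i'-i)}.$$
Since $2j-i-i'\le i'-i+2$, this proves (10). $\square$

### A.4 Decomposing the witness

In this subsection $f$ is nonconstant, bounded and Lipschitz, and satisfies (8) with $A=1$. Set $\Lambda=32$.

**Lemma 3.** *There are open sets $\Omega_k$, finite measures $m_k$, and pseudometrics $\rho_k$ on $V$, indexed by $k\in\mathbb Z$, with the following properties.*

- *(a) The sets $\Omega_k$ decrease with $k$. They equal $V$ for all sufficiently negative $k$ and are empty for all sufficiently large $k$. Each has finitely many components.*
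- *(b) $m_{k-1}\ge\Lambda m_k$ and $\sum_k\Lambda^{2k}m_k(V)\le8q^2$.*
- *(c) If $x\notin\Omega_k$, then $|f(x)-f(y)|\le\Lambda^k\theta(\|x-y\|)$ for all $y$.*
- *(d) If a component $U$ of $\Omega_k$ contains a ball of radius $R$, then $w(R)\le32\,m_k(U)$.*
- *(e) $\rho_k(x,y)\le\rho_{k+1}(x,y)\le\|x-y\|$, and $\rho_k$ vanishes within each component of $\Omega_k$. If $x\notin\Omega_{k-1}$, then $\rho_k(x,y)\ge\frac12\|x-y\|$ for all $y$.*

*Proof.* For each pair with $\Delta_ef\ne0$, define the integer $k_e$ by
$$\Lambda^{k_e}<\frac{|\Delta_ef|}{\theta(|e|)}\le\Lambda^{k_e+1}.$$
These integers are bounded above, because $f$ is bounded and Lipschitz and $\theta(t)\ge\min(H_0,S_0t)$.

Start with the empty family and go through the integers $k$ in decreasing order. At stage $k$, add pairs with $k_e=k$ until no more can be added without losing sparsity. Sparse families have bounded cardinality, so this produces a finite, nonempty, sparse family $\mathcal E$. By (5) and (8),
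$$\sum_{e\in\mathcal E}\Lambda^{2k_e}w(|e|)\le4q^2.$$
Define
$$m_k=\sum_{e\in\mathcal E:\ k_e\ge k}\Lambda^{k_e-k}\,w(|e|)\,\delta_{x_e}.$$
Call $B(z,r)$ *$k$-heavy* if $m_k(B(z,r))\ge w(r)$, and let $\Omega_k$ be the union of the $k$-heavy balls.

Part (b) follows by summing a geometric series. For (a), note that $m_k=0$ for large $k$, that $m_k(V)\to\infty$ as $k\to-\infty$, and that $w$ is bounded. Also, every component contains one of the finitely many points $x_e$, $e\in\mathcal E$.

For (c), it suffices to show that $x_e\in\Omega_{k_e}$ for every pair with $\Delta_ef\neq0$. If $e\in\mathcal E$, then $B(x_e,|e|)$ is $k_e$-heavy. Otherwise, adding $e$ at the end of stage $k_e$ would have violated sparsity at some ball $B(z,r)\ni x_e$ with $r\ge|e|$. The pairs already chosen thus have weight greater than $2w(r)-w(|e|)\ge w(r)$ in this ball, so it is $k_e$-heavy.

Parts (d) and (e) use the following estimate. Take any collection of $k$-heavy balls contained in an open set $Y$, and a point $x$. Let $J$ be the image of their union under $y\mapsto\|y-x\|$. Then, for $u>0$,
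$$\operatorname{Leb}(J)>2u\quad\Longrightarrow\quad w(u)\le8\,m_k(Y).\tag{11}$$
Indeed, the image of a ball of radius $r$ is a relatively open interval in $[0,\infty)$ of length at most $2r$. Choose a compact subset of $J$ of measure greater than $2u$, and a minimal finite cover of it by these intervals. No point lies in three of the intervals, so no point lies in three of the corresponding balls. Their radii satisfy $\sum r_j>u$. By (4),
$$w(u)\le4\sum_j w(r_j)\le8m_k(Y).$$

For (d), apply (11) to the $k$-heavy balls in $U$, with $x$ the center of the given ball and $u=R/4$. Here $J\supseteq[0,R)$, and $w(R)\le4w(R/4)$.

For (e), define
$$\rho_k(x,y)=\sup\big\{|\gamma(x)-\gamma(y)|\ :\ \gamma\text{ is 1-Lipschitz and constant on each }k\text{-heavy ball}\big\}.$$
Only the lower bound needs proof. Let $x\notin\Omega_{k-1}$ and $R=\|x-y\|>0$.

A $k$-heavy ball meeting $B(x,R)$ has radius $r<R$. Otherwise it would lie in $B(x,3r)$, which would then be $(k-1)$-heavy, since $\Lambda w(r)\ge w(3r)$. All $k$-heavy balls meeting $B(x,R)$ therefore lie in $Y=B(x,3R)$. Since $Y$ is not $(k-1)$-heavy,
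$$8m_k(Y)<8w(3R)/\Lambda\le w(R/4).$$
By (11), the image $J$ of these balls has measure at most $R/2$.

The function $\gamma(z)=\operatorname{Leb}\big([0,\min(\|z-x\|,R)]\setminus J\big)$ is 1-Lipschitz and constant on every $k$-heavy ball. It satisfies $\gamma(y)-\gamma(x)\ge R/2$. $\square$

**Lemma 4.** *There are admissible forests $\mathcal T_{b,n}$, for $b\in\{0,1\}$ and $n\ge0$, whose sums add up to $f$ plus a constant. Only finitely many are nonempty, and $\mathcal T_{b,n}$ has size at most $2^{18-n}q$.*

*Proof.* **Truncation.** By Lemma 3(c,e) and the concavity of $\theta$, all $x,y\notin\Omega_{k-1}$ satisfy
$$|f(x)-f(y)|\le\Lambda^{k-1}\theta(2\rho_k(x,y))\le\Lambda^k\theta(\rho_k(x,y)).$$
The function $\theta\circ\rho_k$ is a pseudometric. Hence the extension of McShane (1934),
$$f_k(x)=\inf_{y\notin\Omega_{k-1}}\big[f(y)+\Lambda^k\theta(\rho_k(x,y))\big],$$
agrees with $f$ outside $\Omega_{k-1}$ and is $\Lambda^k$-Lipschitz for $\theta\circ\rho_k$ on all of $V$. Set $f_k=0$ if $\Omega_{k-1}=V$.

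Let $\phi_k=f_{k+2}-f_{k+1}$. Only finitely many $\phi_k$ are nonzero, and we keep only these values of $k$. We have $f=\sum_k\phi_k$. Each $\phi_k$ vanishes outside $\Omega_k$, and
$$|\phi_k(x)-\phi_k(y)|\le K_k\,\theta(\rho_{k+2}(x,y)),\qquad K_k=2\Lambda^{k+2}.\tag{12}$$
When $\Omega_k=V$, subtract a constant so that $\phi_k(0)=0$.

A *node* is a pair $v=(k,U)$, where $U$ is a component of $\Omega_k$. Define integers $j_v$ and $I_v$ by
$$4^{j_v}\le32\,m_k(U)<4^{j_v+1},\qquad I_v=\min(j_v,L).$$
By Lemma 3(d), $j_v\ge0$. We claim that
$$|\phi_k|\le3K_k2^{I_v}H_{I_v}\quad\text{on }U.\tag{13}$$
If $U\neq V$, Lemma 3(d) shows that the distance from any $x\in U$ to $V\setminus\Omega_k$ has level at most $j_v$. Then (7) and (12) give (13). If $U=V$, Lemma 3(d) gives $j_v\ge L+1$, and we compare $x$ with the origin instead.

**Splitting by scale.** Let $\phi$ be the positive or the negative part of $\phi_k$. It also satisfies (12). For $0\le i\le L$, put
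$$u_i(x)=\inf_y\big[\phi(y)+K_k\beta_i\,\rho_{k+2}(x,y)\big].$$
This function is $K_k\beta_i$-Lipschitz for $\rho_{k+2}$. By (6),
$$\phi=u_0\ge u_1\ge\dots\ge u_L\ge0,\qquad\phi-u_i\le K_k\alpha_i.$$
For the node $v=(k,U)$, write
$$\phi\,1_U=\sum_{i<I_v}(u_i-u_{i+1})\,1_U+u_{I_v}1_U.$$
Multiplying by $1_U$ does not increase Lipschitz constants with respect to the norm. Indeed, a segment leaving $U$ passes through a point outside $\Omega_k$, where every $u_i$ vanishes.

Subtracting the two decompositions gives $\phi_k1_U=\sum_{i=0}^{I_v}\varphi_{v,i}$. By (6) and (13),
$$|\varphi_{v,i}|\le a_{v,i}H_i,\qquad\operatorname{Lip}\varphi_{v,i}\le a_{v,i}S_i,\qquad a_{v,i}:=8K_k2^i=16\Lambda^{k+2}2^i.$$
Each $\varphi_{v,i}$ vanishes outside $U$ and is constant on every component of $\Omega_{k+2}$.

**Grouping.** Let $\mathcal T_{b,n}$ consist of the nodes $v=(k,U)$ with $k\equiv b\pmod2$ and $0\le j_v-n\le L$. Give $v$ the set $U$, the index $i_v=j_v-n$, the function $\varphi_{v,i_v}$, and the weight $a_v=a_{v,i_v}$. Declare $(k',U')$ an ancestor of $(k,U)$ when $k'<k$ and $U\subseteq U'$.

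Every piece $\varphi_{v,i}$ is used exactly once, and (F1)–(F3) hold by construction.

For (F4), let $v'=(k',U')$ be an ancestor of $v=(k,U)$. Then $m_{k'}(U')\ge\Lambda^2m_k(U)$, so $i_{v'}\ge i_v+1$. Since $2^iS_i$ decreases with $i$,
$$a_{v'}S_{i_{v'}-1}\le2\Lambda^{k'-k}a_vS_{i_v}.$$
There is at most one ancestor for each $k'\le k-2$. The sum over ancestors is thus at most $4\Lambda^{-2}a_vS_{i_v}=a_vS_{i_v}/256$.

Finally, Lemma 3(b) gives
$$\sum_{v\in\mathcal T_{b,n}}a_v^2\le256\,\Lambda^4\,4^{-n}\sum_k32\,\Lambda^{2k}m_k(V)\le2^{36}\,4^{-n}q^2.\qquad\square$$

### A.5 Building the scalar feature

**Lemma 5.** *For each $i\in\{0,\dots,L\}$ there are a smooth $\psi_i\in\mathcal H_1$ with $\|\psi_i\|\le100$ and an interval $J_i\ni0$ such that:*

- *$\psi_i'\ge2S_i$ on $J_i$;*
- *on $J_i$, the function $\psi_i-\psi_i(0)$ takes every value in $[-2H_i,2H_i]$;*
- *$\operatorname{Lip}\psi_i\le100\,S_{i-1}$ if $i\ge1$.*

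*Proof.* Set $t_{-1}=0$. Let $\zeta$ vanish on $(0,t_{i-1}]$ and satisfy $\|\zeta\|_{L^2(\nu)}\le1$. Define
$$\chi(t)=\int\zeta(r)\,e^{-(t+r)^2/2r^2}\,d\nu(r).$$
Each exponential has unit norm in the Gaussian RKHS of bandwidth $r$, so $\|\chi\|_{\mathcal H_1}\le1$. For $i\ge1$, Cauchy–Schwarz also gives $\operatorname{Lip}\chi\le\int|\zeta(r)|r^{-1}d\nu\le S_{i-1}$.

Since $\nu((0,t_{i-1}])\le H_i^2/3$, the definition of $H_i$ leaves two cases.

*Case 1: $\nu((t_{i-1},t_i])\ge H_i^2/3$.* Take $\zeta=1_{(t_{i-1},t_i]}/H_i$. Then $\chi(0)\ge H_i/5$, and $-\chi'\ge\chi/t_i$ on $[0,\infty)$. On the interval where $\chi$ falls from $\chi(0)$ to $\chi(0)/2$, we have $-\chi'\ge S_i/10$. The total fall is at least $H_i/10$.

*Case 2: $t_i^2\int_{r>t_i}r^{-2}d\nu\ge H_i^2/3$.* Take $\zeta(r)=1_{\{r>t_i\}}\,t_i/(rH_i)$. On $[0,t_i]$ we have $-\chi'\ge e^{-2}S_i/3\ge S_i/25$. The total fall is at least $H_i/25$.

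In either case, let $\psi_i$ be $-100\chi$, translated so that half of the fall is completed at the origin. $\square$

**Lemma 6.** *Every admissible forest satisfies*
$$\Big|\mu\Big(\sum_v\varphi_v\Big)\Big|\le200\Big(\sum_va_v^2\Big)^{1/2}\sigma(\mu).$$

*Proof.* Write $\psi_v,J_v,H_v,S_v$ for the objects with index $i_v$. Let $(\xi_v)$ be independent and uniform on $\{0,1\}$.

**Local features.** Working from the roots downwards, we construct 1-Lipschitz functions $g_v$. Each will be a function of $\varphi_v$ that vanishes where $\varphi_v$ does, so it will also satisfy (F2).

For a path $v_1,\dots,v_m$ starting at a root, define
$$F_m(u_1,\dots,u_m)=\sum_{j=1}^ma_{v_j}\,\mathbb E\big[\psi_{v_j}(u_j+R_j)-\psi_{v_j}(R_j)\big],\qquad R_j=\sum_{j<l\le m}\xi_{v_l}u_l,$$
and set $F_0=0$. Note that
$$F_m(u_1,\dots,u_{m-1},0)=F_{m-1}(u_1,\dots,u_{m-1}).\tag{14}$$

Let $v=v_m$, and suppose that the features of its ancestors have been constructed. They take constant values $u_1,\dots,u_{m-1}$ on $U_v$. Put
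$$\Theta_v(t)=F_m(u_1,\dots,u_{m-1},t)-F_m(u_1,\dots,u_{m-1},0).$$
Since $\mathbb E\xi_v=1/2$, Lemma 5 and (F4) give
$$|\Theta_v'(t)-a_v\psi_v'(t)|\le\sum_{j<m}a_{v_j}\operatorname{Lip}\psi_{v_j}\le a_vS_v.$$
On $J_v$ we therefore have $\Theta_v'\ge\frac12a_v\psi_v'\ge a_vS_v$. Since $\Theta_v(0)=0$, the image $\Theta_v(J_v)$ contains $[-a_vH_v,a_vH_v]$. By (F3), the function
$$g_v=(\Theta_v|_{J_v})^{-1}\circ\varphi_v$$
is well defined and 1-Lipschitz.

**The random feature.** Define $g_\xi=\sum_v\xi_vg_v$. Along any segment, a Lipschitz function has derivative zero almost everywhere on each of its level sets. By (F1) and (F2), at almost every point of the segment only one $g_v$ can have a nonzero derivative, namely that of the deepest node containing the point. Hence $g_\xi$ is 1-Lipschitz.

**The function of the feature.** Let $c_v$ be the constant value on $U_v$ of $\sum_{v'}\xi_{v'}g_{v'}$, where $v'$ ranges over the ancestors of $v$. Define
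$$\Psi_\xi(t)=\sum_v2(2\xi_v-1)\,a_v\,\psi_v(t-c_v).$$
Of any two distinct nodes, one, say $v$, is not an ancestor of the other. The inner product of their two terms then depends on $\xi_v$ only through the factor $2\xi_v-1$, so it has mean zero. Translations preserve the norm of $\mathcal H_1$, and thus
$$\mathbb E\|\Psi_\xi\|^2=4\sum_va_v^2\|\psi_v\|^2\le200^2\sum_va_v^2.\tag{15}$$

Now fix $x$. If $x\notin U_v$, neither $g_\xi(x)$ nor $c_v$ depends on $\xi_v$. The term of $v$ in $\Psi_\xi(g_\xi(x))$ then has mean zero.

The remaining nodes form a path $v_1,\dots,v_m$. With $u_j=g_{v_j}(x)$, we have $g_\xi(x)-c_{v_j}=\xi_{v_j}u_j+R_j$. Taking expectations and telescoping with (14),
$$\mathbb E\,\Psi_\xi(g_\xi(x))=F_m(u_1,\dots,u_m)=\sum_{j=1}^m\Theta_{v_j}(u_j)=\sum_v\varphi_v(x).$$
It follows that $|\mu(\sum_v\varphi_v)|\le\sigma(\mu)\,\mathbb E\|\Psi_\xi\|$, and (15) completes the proof. $\square$

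## B Examples and the witness constraint

In B.1 and B.2 we use signed measures of total mass zero. Rescaling makes them differences of probability measures and leaves all ratios of losses unchanged.

### B.1 Two outputs can beat one

*Proof of Proposition 1.* Let $a=2/5$. On the vertices of a rhombus, take
$$\mu=\delta_{(1,0)}-\delta_{(-1,0)}+a\big(\delta_{(0,a^2)}-\delta_{(0,-a^2)}\big).$$
The four sides have equal length $\sqrt{1+a^4}$, so the cross terms in (2) cancel. The identity map thus gives $\eta_2\ge2(1+a^4)$.

A 1-Lipschitz $g$ sends the two pairs of opposite vertices to the endpoints of intervals $[l_1,r_1]$ and $[l_2,r_2]$. Almost everywhere, $|\mu(g>t)|\le1_{[l_1,r_1]}(t)+a1_{[l_2,r_2]}(t)$. Since $a^2+2a\le1$,
$$\mathcal D(g_\#\mu)\le(r_1-l_1)+(r_2-l_2)=(r_1-l_2)+(r_2-l_1)\le2\sqrt{1+a^4}.$$
Hence $\eta_2/\eta_1\ge\sqrt{1+a^4}>1.01$. $\square$

### B.2 The $\ell_1$ distance kernel

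*Proof of Theorem 2, part 2.* The quantity $\mathcal D_1$ is the sum of the energy distances of the coordinate marginals. Each coordinate of a 1-Lipschitz map is 1-Lipschitz, so $\eta_d^{(1)}\le d\,\eta_1$.

For the lower bound, let $\mathcal X=\prod_{j=1}^d[0,4^j]$ with the $\ell_1$ metric. Let $\lambda$ be its uniform distribution. Let $\lambda_j^+$ and $\lambda_j^-$ be the uniform distributions on the faces $x_j=4^j$ and $x_j=0$. Take
$$\mu=\sum_{j=1}^d2^{-j}(\lambda_j^+-\lambda_j^-).$$
The $j$th marginal is $2^{-j}(\delta_{4^j}-\delta_0)$, whose energy distance is $1$. Thus $\eta_d^{(1)}\ge d$.

Now let $g$ be 1-Lipschitz, and set $F_j(t)=(\lambda_j^+-\lambda_j^-)(g>t)$. Consider a uniformly random segment crossing $\mathcal X$ in direction $j$. Then $|F_j(t)|$ is at most the probability that $g$ takes the value $t$ on this segment. A 1-Lipschitz map does not increase length, so every Borel set $Y\subseteq\mathbb R$ satisfies
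$$\int_Y|F_j(t)|\,dt\le4^j\lambda(g\in Y).$$
Put $z(t)=\max_j4^{-j}|F_j(t)|$. Partitioning $\mathbb R$ according to the maximizing index shows that $\int z\le1$.

Since also $|F_j|\le1$,
$$|\mu(g>t)|\le\sum_{j\in\mathbb Z}\min\big(2^{-j},2^jz(t)\big)\le3\sqrt{z(t)}.$$
For the last step, when $z(t)>0$, split the sum at the integer $j$ with $u=2^j\sqrt{z(t)}\in(\frac12,1]$, and use $2u+1/u\le3$. Hence $\mathcal D(g_\#\mu)\le9$ for every $g$. $\square$

### B.3 Constraining the witness

*Proof of Proposition 2.* The integral of the witness against $\mu$ is $\mathcal D(h_\#\mu)$. If the witness is 1-Lipschitz, this is at most $\mathcal W$.

It remains to approach $\mathcal W$ with $d=1$. Let $\phi$ be 1-Lipschitz with $\mu(\phi)=\mathcal W$, and put $F(t)=\mu(\phi>t)$. For $\varepsilon>0$, take $h=T\circ\phi$, where
$$T(t)=\int_0^t\frac{du}{\max(|F(u)|,\varepsilon)}.$$
On the line, the witness $\psi$ of $h_\#\mu$ has derivative $\mu(h>t)$ almost everywhere. Thus $(\psi\circ T)'=FT'\in[-1,1]$, and $\psi\circ h$ is 1-Lipschitz. Finally, as $\varepsilon\downarrow0$,
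$$\mathcal D(h_\#\mu)=\int F^2T'\ \longrightarrow\ \int|F|\ \ge\ \int F=\mathcal W.\qquad\square$$
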